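# A DICHOTOMY FOR DISCOUNTED VALUE ITERATION WITH BOREL SPACES: DOEBLIN'S CONDITION AND THE NUMBER OF BELLMAN UPDATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the sweeps needed to find an ε-optimal policy in an α-discounted Markov decision process with Borel spaces, bounded rewards and measurable greedy policies. A sweep is an exact Bellman update, or a product of a function or a measure with the kernel of a greedy policy. Suppose that the $k$-step laws of all stationary policies lie within total variation distance $2(1-\kappa)$ of a probability measure $m$, with $m$, $k$ and $\kappa>0$ known. This is Doeblin's condition. We give a randomized algorithm that returns a certified ε-optimal policy after an expected number of sweeps polynomial, of large degree, in $k$, $1/\kappa$ and $\log\frac1{(1-\alpha)\varepsilon}$. The bound does not depend on the state and action spaces, and it needs neither densities nor ergodicity. Conversely, suppose that a set of transition laws fails the one-step condition. Then, in the worst case over finite-action models with laws in that set, no randomized algorithm saves more than one sweep over value iteration.

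*Mathematics Subject Classification.* Primary: 90C40, 90C60; Secondary: 93E20.

*Key words and phrases.* Markov decision processes, value iteration, perturbed models, Doeblin's condition, oracle complexity.

## 1. Introduction

Let $H=1/(1-\alpha)$ be the horizon of a discounted Markov decision process, with rewards scaled so that all values lie in $[0,1]$. Value iteration reaches accuracy ε after about $H\log(1/\varepsilon)$ Bellman updates. A major aim of aggregation and multigrid methods is to reduce this number with the help of a coarse model.

Vega-Amaya and López-Borbón [18] study the coarse models defined by *averagers*, that is, approximation operators that are also transition kernels (see also Gordon [7]). They regard approximate value iteration as exact value iteration in a perturbed model. Their performance bounds contain a term of order $H\delta_Q$, where $\delta_Q\le2$ is the total variation distance between the original and the perturbed transition laws. These bounds are informative only if $\delta_Q$ is small compared with $1/H$. For one of the two schemes in their inventory example, $\delta_Q$ does not even decrease as the grid is refined. This suggests three questions.

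(I) If the transition laws are approximable only with an error of order one, can perturbed models still give arbitrary accuracy with far fewer than $H$ updates?

(II) Can the result be certified by a computable bound?

(III) For exactly which transition laws is this possible?

We show that the dividing line is the trivial bound $\delta_Q=2$. If $\delta_Q<2$ for some finite-rank averager, then a number of sweeps polylogarithmic in $H/\varepsilon$ yields a certified ε-optimal policy. More generally, this holds under the $k$-step Doeblin condition (Doob [6], Hordijk [11]) with known data (Theorem 4.1). For a set of laws with no such averager, value iteration is worst-case optimal up to one sweep, among all algorithms that access the model through sweeps (Theorem 4.2).

Horizon-free rates are classical when any two transition laws overlap, because the Bellman operator then contracts the span seminorm (Hernández-Lerma [10]). Chow and Tsitsiklis [5] use a mixing condition of this kind, and without it their multigrid bound exceeds their lower bound by a factor $H$. Doeblin's condition is much weaker. It allows periodicity, several recurrent classes that change with the policy, and arbitrarily rare transitions between almost closed sets.

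Other methods need more from the model or give a weaker guarantee. The adaptive aggregation of Bertsekas and Castañon [2] is close in spirit to our method, but has no comparable global bound. Rakhsha et al. [16] precondition value iteration with an approximate model, and their supremum norm guarantee needs a model error of order $1/H$. Lee et al. [13] deflate several eigenvalues for policy evaluation, but only one for control. For finite models, the bound of Jin et al. [12] is polynomial in $H$, while interior point methods (van den Brand et al. [4]) are superquadratic in the number of states. The lower bounds of Goyal and Grand-Clément [8] and of Lee and Ryu [14] apply to methods whose iterates satisfy a linear span condition. Ours has no such restriction.

The main difficulty is that a policy may spend most of its time on $m$-null sets, and different policies may use different ones. Estimates that hold on average with respect to $m$ are therefore insufficient. We overcome this with two devices. The first is a sequence of perturbed models whose values bound the optimal value from above once they are averaged. The second is a Harnack-type estimate that holds at every point of a computable set.

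We borrow the idea of optimistic exploration [3], the conditional value at risk [17] and the ellipsoid method [9]. The lower bound uses a hidden chain, in the tradition of Nemirovski and Yudin [15]. Piecewise linear transformations of values, which appear in Lemma 4.4, are used for finite games by Asadi and Chatterjee [1].

Section 2 describes the model and the cost measure, and Section 3 constructs the perturbed models. Section 4 states and proves the main results. Section 5 gives two examples, and Section 6 contains some final remarks.

## 2. The discounted reward criterion

We write $M_b(X)$ for the bounded measurable functions on $X$, with the supremum norm $\|\cdot\|$, and $\mu(v)=\int v\,d\mu$. The *overlap* of two finite measures is
$$\operatorname{ov}(\mu,\mu'):=(\mu\wedge\mu')(X)=\inf_B\,[\mu(B)+\mu'(X\setminus B)].$$
For probability measures it equals $1-\frac12\|\mu-\mu'\|_{TV}$. The last expression shows that a lower bound on the overlap with a fixed measure is preserved under mixtures.

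Let $(X,A,\{A(x)\},R,Q)$ be a Markov control model with Borel spaces. We normalize the reward so that $0\le R\le1-\alpha$. Let $\mathbb F$ be the class of deterministic stationary policies, $V_f$ the discounted reward of $f\in\mathbb F$, and $V^*$ the optimal value function. Thus $0\le V^*\le1$. A policy $f$ is *ε-optimal* if $\|V^*-V_f\|\le\varepsilon$. Put
$$T_fv=R_f+\alpha Q_fv,\qquad Tv(x)=\sup_{a\in A(x)}\Big[R(x,a)+\alpha\int v(y)\,Q(dy|x,a)\Big].$$

**Assumption 1.** Each $v\in M_b(X)$ has a greedy policy, that is, an $f\in\mathbb F$ with $T_fv=Tv$.

This holds for finite action sets, and also under Assumption 2 of [18]. It implies that $V^*=TV^*$, that some $f^*\in\mathbb F$ is optimal, and that every $v$-greedy $f$ satisfies
$$\|V^*-V_f\|\le2H\|Tv-v\|.\tag{1}$$

**Assumption 2.** There are a probability measure $m$, an integer $k\ge1$ and a number $\kappa>0$ such that
$$\operatorname{ov}\big(Q_f^k(\cdot|x),m\big)\ge\kappa\qquad\forall x\in X,\ f\in\mathbb F.$$

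**Remark 1.** Let $Lv=\sum_{i=1}^r\phi_i\,\mu_i(v)$ be a finite-rank averager, where $\{\phi_i\}$ is a partition of unity and the $\mu_i$ are probability measures. Suppose that
$$\delta_Q:=\sup_{x,f}\|Q_f(\cdot|x)-Q_fL(\cdot|x)\|_{TV}<2.$$
Since $Q_fL(\cdot|x)\le\sum_i\mu_i$, Assumption 2 holds with $k=1$, $m=\frac1r\sum_i\mu_i$ and $\kappa=(1-\delta_Q/2)/r$. Conversely, Assumption 2 with $k=1$ gives $\delta_Q<2$ for the averager $Lv=m(v)$.

**Definition 2.1.** A *sweep* is one of the following operations:

(a) given $v\in M_b(X)$, obtain $Tv$ and a $v$-greedy policy;

(b) for a policy $f$ obtained in (a), obtain $Q_fv$ for a given function $v$, or $\mu Q_f$ for a given finite measure $\mu$.

Algorithms have access to $R$ and $Q$ only through sweeps. Operations that do not involve the model are not counted. Those we use are pointwise arithmetic, integrals, suprema, quantiles, densities, sampling from $m$, and finite-dimensional computations.

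## 3. Approximation operators and perturbed models

Suppose Assumptions 1 and 2 hold, and fix $\varepsilon\in(0,1)$. Let $n_0$ be a sufficiently large absolute constant, and let $n$ be the least integer with
$$n\ge\max\{n_0,\ k,\ 1/\kappa,\ \log_2(8H^2/\varepsilon)\}.$$
Put
$$\eta=n^{-55},\qquad\beta=n^{-14},\qquad\tau=2^{-n^2},\qquad\theta_\ell=2^{\ell-n}\quad(0\le\ell<n).$$
We assume $1-\alpha\le\eta$, since otherwise value iteration already needs only $n^{O(1)}$ sweeps. All implied constants are absolute. Note that $H\le2^n$, and that quantities of order $2^{O(n)}\tau$ are much smaller than $\eta\theta_0$.

Our information about $V^*$ consists of sets on which it is known approximately, up to an additive constant.

**Definition 3.1.** A *cell* $(C,g,\ell)$ consists of a Borel set $C$ with $m(C)\ge\beta$, a measurable function $g:C\to[-2,0]$, and a level $\ell\in\{0,\dots,n-1\}$. A probability measure $\mu$ on $C$ is *admissible* if $\mu\le m/\beta$. Set
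$$Z_C(v):=\max\{\mu(v-g):\mu\text{ admissible}\}.$$
The cell is *valid* if $g+Z_C(V^*)\le V^*+\theta_\ell$ at every point of $C$.

The maximum is a conditional value at risk, and it is attained by putting the mass on the largest values of $v-g$. Moreover,
$$m\{y\in C:v(y)>g(y)+Z_C(v)\}<\beta.\tag{2}$$
Otherwise, $m$ conditioned on this set would be admissible and would exceed the maximum.

Fix a list of at most $2n^7$ cells, possibly empty. Let $F_\ell$ be the union of those of level at most $\ell$. For $y\in F_{n-1}$ put $Sv(y):=g(y)+Z_C(v)$, using the first cell of least level that contains $y$.

**The perturbed model.** We attach to the state a *mode* in $I=\{0,\dots,n-1,\partial\}$ and put $\bar X=X\times I$. For $u\in M_b(\bar X)$ write $u_\ell=u(\cdot,\ell)$, and let $u_n$ denote the constant $\sup u_\partial$. Given a Borel set $N$ of *exempt* states, define
$$\Pi_\ell u:=\begin{cases}u_\ell+\theta_\ell&\text{on }N,\\ \max\{Su_\partial,\ u_\ell-n^3\theta_\ell\}&\text{on }F_\ell\setminus N,\\ u_\ell&\text{elsewhere,}\end{cases}$$
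and
$$\begin{aligned}(Lu)_\ell&:=u_\ell+\eta(\Pi_\ell u-u_\ell)+\frac\eta{n^2}(u_{\ell+1}-u_\ell)+\frac\eta{n^3}(u_0-u_\ell),\qquad 0\le\ell<n,\\ (Lu)_\partial&:=u_\partial+\frac\eta{n^3}(u_0-u_\partial).\end{aligned}$$
The perturbed Bellman operator is $\hat T:=TL$, where $T$ acts on each mode separately. It is a monotone convex contraction of modulus α, and one evaluation costs $n+1$ sweeps.

In words, each transition to a state $y$ may be followed by one of three mutually exclusive events.

- A *probe* has probability $\eta$. If $y\in F_\ell\setminus N$, the controller either *jumps* to an admissible distribution on the cell and enters mode $\partial$, or *refuses* and pays $n^3\theta_\ell$. If $y$ is exempt, the controller receives $\theta_\ell$.
- A *tick* has probability $\eta/n^2$ and raises the mode by one. From mode $n-1$ it forces a jump to a state of the controller's choice, in mode $\partial$.
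- A *restart* has probability $\eta/n^3$ and sets the mode to $0$.

Probes and ticks have no effect in mode $\partial$.

A policy of the perturbed model specifies an element $f_\ell\in\mathbb F$ for each mode, a partition of each $F_\ell\setminus N$ into a jump set and a refusal set, an admissible measure for each cell, and a state for the forced jump. Once these choices are fixed, $L$ becomes an averager $\bar L\ge(1-2\eta)\,\mathrm{Id}$ plus a function of norm at most $n^3\eta$. The operator $\hat T$ becomes $u\mapsto r+Pu$, where
$$P=\alpha Q_f\bar L,\qquad\|r\|\le\tfrac12 .$$
We write $G=\sum_{i\ge0}P^i$. In every mode,
$$P(\cdot|x,\ell)\ge(1-3\eta)\,Q_{f_\ell}(\cdot|x)\otimes\delta_\ell,\qquad\text{and}\qquad(1-3\eta)^k\ge\tfrac12 .\tag{3}$$

**Lemma 3.2.** *Each of the following can be computed with $n^{O(1)}$ sweeps:*

(a) *a function $u$ and a policy with $\|\hat Tu-u\|\le\tau$ and $\|r+Pu-u\|\le\tau$;*

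(b) *for that policy, $\tilde G\phi$ and $\mu\tilde G$ for given $\phi$ and $\mu$, where $\tilde G$ is a kernel with $0\le\tilde G\le G$ and $\|G-\tilde G\|\le\tau$.*

*Proof of Lemma 3.2.* (a) In the definition of $L$, replace the numbers $Z_C(u_\partial)$ and $\sup u_\partial$ by the coordinates of a fixed vector $z\in\mathbb R^p$, where $p\le2n^7+1$. Call the resulting Bellman operator $\hat T_z$.

Consider the chain on $I$ that moves only by ticks and restarts and is killed by a tick in mode $n-1$. From any mode other than $\partial$, it is killed before the next restart with probability at least $(1+1/n)^{-n}\ge1/e$. Its expected lifetime is therefore at most $4n^3/\eta$.

The vector of modewise norms of $\hat T_zu-\hat T_zu'$ is at most the transition matrix of this chain applied to the vector of modewise norms of $u-u'$. Hence $\hat T_z^{\,s}$ is a contraction of modulus $1/2$ for $s=8n^3/\eta$. So the fixed point $U(z)$ of $\hat T_z$ can be computed with $n^{O(1)}$ sweeps per binary digit.

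The map $U$ is convex and monotone, and $U(z+c)\le U(z)+\alpha c$ for constants $c\ge0$. The same holds for
$$\Phi(z):=\big((Z_C(U(z)_\partial))_C,\ \sup U(z)_\partial\big).$$
The fixed point $\hat z$ of $\Phi$ lies in $[-3H,3H]^p$, and $U(\hat z)$ is the fixed point of $\hat T$.

Let $\Delta(z)=\max_j(\Phi_j(z)-z_j)^+$. Then $\Phi(z+H\Delta(z))\le z+H\Delta(z)$, and so $\hat z\le z+H\Delta(z)$. Therefore the convex function $\Psi(z)=\sum_jz_j+2pH\Delta(z)$ satisfies
$$\Psi(z)-\Psi(\hat z)\ge\sum_j|z_j-\hat z_j|.$$

We now use [9, Theorem 4.3.13]. A convex function that can be evaluated to any prescribed precision can be minimized over a cube, to accuracy $\delta$, in oracle time polynomial in the dimension and in the encoding lengths of the cube and of $\delta$. This gives $u$ within $\tau/4$ of the fixed point of $\hat T$. Take a policy that attains $\hat Tu$ within $\tau/2$.

(b) Write $P=P_0+P_1$, where $P_1$ collects the jumps. Then $P_1$ has rank at most $p$, and $\|P_0^s\|\le1/2$ as above. For $G_0=\sum_{i<j}P_0^i$ we have
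$$G=G_0+G_0P_1G+P_0^jG,\qquad\|G_0P_1\|\le\alpha .$$
Thus $\tilde G:=\sum_{i\ge0}(G_0P_1)^iG_0$ satisfies $0\le\tilde G\le G$ and $\|G-\tilde G\|\le H^2\|P_0^j\|$. Choose $j=O(sn^2)$. Summing the series for $\tilde G$ amounts to inverting a $p\times p$ matrix. □

**A sequence of perturbed models.** A jump may be very unfavorable at a few states of a cell, and the optimal policy may visit precisely those states. We therefore exempt such states as we find them.

Start with $N_0=\emptyset$. For $t=0,\dots,n^5$, apply Lemma 3.2(a) with $N=N_t$. This gives $u^t$ and a policy with data $r^t,P^t,G^t$. Then put
$$N_{t+1}:=N_t\cup\{y\in F_{n-1}:u^t_\partial(y)>Su^t_\partial(y)\}.$$
By (2),
$$m(N_t)\le n^5\cdot2n^7\cdot\beta=2/n^2\qquad(t\le n^5).\tag{4}$$
Let the weights $\omega_t$ be proportional to $(1+n^{-3})^{-t}$, with sum one. The last weight is at most $\tau$, so summing a geometric series gives
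$$\sum_{s>t}\omega_s\ge n^3(\omega_t-\tau).\tag{5}$$

Regard $V^*$ as a function on $\bar X$. Put $b(x,\ell)=2\eta\theta_\ell$ and $b(x,\partial)=0$, and define
$$v^t:=G^t(r^t-b),\qquad w^t:=V^*-v^t,\qquad B(x):=\sum_t\omega_t\,G^tb(x,0).$$

**Lemma 3.3.** (a) $\sum_t\omega_tw^t(x,0)\le B(x)+3H\tau$ *for every $x\in X$.*

(b) *If all cells are valid, then $0\le w^t\le2H$ and $P^tw^t\le w^t$. Moreover, if $\mathcal R^t_\ell$ is the refusal set of the $t$-th policy in mode $\ell$, then*
$$(w^t-P^tw^t)(x,\ell)\ge\alpha\eta n^3\theta_\ell\,Q_{f^t_\ell}(\mathcal R^t_\ell|x).\tag{6}$$

*Proof of Lemma 3.3.* (a) Run the original chain $(x_i)$ under $f^*$ from $x$. Independently of it, run one sequence of probes, ticks and restarts. Let $\ell$ count the ticks since the last restart, or since time zero.

Each index $t$ is either *active*, with mode $\ell$, or has mode $\partial$. All indices are active initially and after a restart. All pass to $\partial$ when $\ell$ reaches $n$. At a probe in state $y$, an active index $t$

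- receives $\theta_\ell$ if $y\in N_t$;
- pays $n^3\theta_\ell$ if $y\in N_{t+1}\setminus N_t$;
- passes to mode $\partial$ if $y\in F_\ell\setminus N_{t+1}$.

The state itself is never moved.

We have $Su^t_\partial\ge u^t_\partial$ on $F_\ell\setminus N_{t+1}$, and $\sup u^t_\partial\ge u^t_\partial$. Hence $Lu^t$, formed with $N=N_t$, is at least the expected net receipt plus the expected value of $u^t$ in the new mode.

The sets $N_t$ increase. So whenever an index is active, all larger indices are active too. At a given probe at most one index pays, and in that case every larger index receives $\theta_\ell$. By (5), the weighted net receipt at a probe is at least $-n^3\tau$. Its expectation in one step is therefore at least $-\tau$.

Let $Y_i$ be the $\omega$-weighted sum of the values $u^t$ at $x_i$, each taken in its current mode. Since $u^t\ge T_{f^*}Lu^t-\tau$, we obtain
$$Y_i\ge R_{f^*}(x_i)+\alpha\,E[Y_{i+1}\mid\text{history up to time }i]-2\tau .$$
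Iteration gives $\sum_t\omega_tu^t(x,0)\ge V^*(x)-2H\tau$. Part (a) follows because $\|G^tr^t-u^t\|\le H\tau$.

(b) Apply the $t$-th policy to $V^*$ in mode $\ell$. A probe raises the value by at most $\theta_\ell$, by validity, and a refusal lowers it by $n^3\theta_\ell$. The forced jump contributes at most $\eta/n^2\le\eta\theta_{n-1}$. Since $T_fV^*\le V^*$ for all $f$,
$$r^t+P^tV^*\le V^*+b-\alpha\eta n^3\theta_\ell\,Q_{f^t_\ell}(\mathcal R^t_\ell|\cdot).$$
In mode $\partial$ the same holds without the last term. This proves (6) and $P^tw^t\le w^t$. Finally, $w^t=G^t(w^t-P^tw^t)\ge0$ and $w^t\le1+H$. □

## 4. Bounds for the number of sweeps

We can now state the main results.

**Theorem 4.1.** *There is an absolute constant $c$ with the following property. Suppose Assumptions 1 and 2 hold, and let $\varepsilon\in(0,1)$. There is a randomized algorithm which, given $m,k,\kappa,\alpha$ and ε, stops almost surely and returns a function $v$ and a $v$-greedy policy $f$ with*
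$$\|V^*-V_f\|\le2H\|Tv-v\|\le\varepsilon .$$
*Its expected number of sweeps is at most $\big(k+1/\kappa+\log(H/\varepsilon)\big)^c$.*

For the converse, let $\mathcal Q$ be any nonempty set of probability measures on $X$, and put
$$\kappa(\mathcal Q):=\sup_m\,\inf_{\mu\in\mathcal Q}\operatorname{ov}(\mu,m),$$
where $m$ ranges over probability measures. Consider all models on $X$ with a finite action set, of any size, and with transition laws in $\mathcal Q$. Ties between greedy actions are broken by the least index.

Let $\mathcal N(\mathcal Q,\alpha,\varepsilon)$ be the least $q$ such that some randomized algorithm with at most $q$ sweeps returns an ε-optimal $f\in\mathbb F$, with probability at least $1/2$, on every such model. The algorithm may know $\mathcal Q$, α, ε and the action set. Put $q_\varepsilon=\lceil\log\varepsilon/\log\alpha\rceil$.

**Theorem 4.2.** *Let $\varepsilon\in(0,1)$.*

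(a) *If $\kappa(\mathcal Q)=0$, then $q_\varepsilon-1\le\mathcal N(\mathcal Q,\alpha,\varepsilon)\le q_\varepsilon$. Value iteration attains the upper bound.*

(b) *If $\kappa=\kappa(\mathcal Q)>0$, then $\mathcal N(\mathcal Q,\alpha,\varepsilon)\le(2/\kappa+\log(H/\varepsilon))^{c'}$ for an absolute constant $c'$. If also $\varepsilon<1/(5H)$, then*
$$\mathcal N(\mathcal Q,\alpha,\varepsilon)\ge\big\lfloor\tfrac14\min\{H,\kappa^{-1/5}\}\big\rfloor .$$

*Both lower bounds remain true if each Bellman update reveals the whole reward function and kernel of its greedy policy.*

**Remark 2.** In a finite model with $s$ nonzero transition probabilities, a sweep costs $O(s)$ arithmetic operations. The algorithm below makes $n^{O(1)}$ other operations in expectation, each of cost $|X|\,n^{O(1)}$. Under Assumption 2, the expected total cost is thus
$$s\,\big(k+1/\kappa+\log(H/\varepsilon)\big)^{O(1)}.$$

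The proof of Theorem 4.1 rests on two lemmas. Together they show that a new valid cell can be found whenever $B$ is not small.

Suppose the value of $B(x_0)$, computed within $\tau$ by Lemma 3.2(b), exceeds $H2^{-n}$. Let $W$ be twice this computed value. By Lemma 3.3(a),
$$\sum_t\omega_tw^t(x_0,0)\le W\le3B(x_0).\tag{7}$$
Let $\xi^t=\delta_{(x_0,0)}G^t$ and $\tilde\xi^t=\delta_{(x_0,0)}\tilde G^t$. Their parts in mode $\ell$ are measures $\xi^t_\ell$ and $\tilde\xi^t_\ell$ on $X$. Define
$$\Lambda_{t,\ell}:=\frac W{\omega_tn^9\eta\theta_\ell}\ge2^{-n},\qquad E_{t,\ell}:=\Big\{y\notin F_\ell:\frac{d\tilde\xi^t_\ell}{dm}(y)\ge\Lambda_{t,\ell}\Big\},$$
where the density is that of the absolutely continuous part.

**Lemma 4.3.** *If all cells are valid, then $m(E_{t,\ell})\ge1/(10n)$ for some $t$ and $\ell$.*

**Lemma 4.4.** *Suppose $m(E_{t,\ell})\ge1/(10n)$. With $n^{O(1)}$ expected sweeps one can construct a cell $(C,g,\ell)$ with $C\subset E_{t,\ell}$ and $m(C)\ge n^{-6}/2$. If all previous cells are valid, the new one is valid with probability at least $1-n^{-8}$.*

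*Proof of Lemma 4.3.* Put $D_\ell=\sum_t\omega_t\xi^t_\ell(X)$, and choose $\ell$ maximizing $\theta_\ell D_\ell$. Then
$$B(x_0)=2\eta\sum_j\theta_jD_j\le2n\eta\theta_\ell D_\ell,\qquad W\le6n\eta\theta_\ell D_\ell.\tag{8}$$
Since $\theta_0D_0\le H2^{-n}\le W$, we must have $\ell\ge1$. By maximality, $D_{\ell-1}\le2D_\ell$.

Write $Q_t$ for the kernel of $f^t_\ell$, and let $e^t=\xi^t_\ell Q_t$. Let $\mathsf j$ and $\mathsf r$ be the $\omega$-averages of the masses that $e^t$ gives to the jump set and the refusal set of mode $\ell$. The identity $\xi^t=\delta_{(x_0,0)}+\xi^tP^t$ gives
$$D_\ell\le D_\ell-\eta\,\mathsf j+\frac{\eta}{n^2}D_{\ell-1},$$
so $\mathsf j\le2D_\ell/n^2$. Integrating (6) against $\xi^t$ and using (7) gives $\alpha\eta n^3\theta_\ell\,\mathsf r\le W$. By (8), $\mathsf r\le12D_\ell/n^2$. Thus
$$\sum_t\omega_te^t(F_\ell\setminus N_t)\le14D_\ell/n^2.\tag{9}$$

Put $a_t=\xi^t_\ell(X)$ and $\lambda^t=(\xi^t_\ell Q_t^k)\wedge(a_tm)$. By Assumption 2, $\lambda^t(X)\ge a_t/n$. By (3), $\xi^t_\ell\ge(1-3\eta)\xi^t_\ell Q_t$, and hence $\lambda^t\le2e^t$ and $\lambda^t\le2\xi^t_\ell$. Now (4) and (9) yield
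$$\sum_t\omega_t\lambda^t(X\setminus F_\ell)\ge\Big(\frac1n-\frac{30}{n^2}\Big)D_\ell\ge\frac{D_\ell}{2n}.$$
Consequently some $t$ satisfies
$$\omega_t\lambda^t(X\setminus F_\ell)\ge\frac{\omega_ta_t}{4n}+\frac{D_\ell}{4n(n^5+1)}.$$

For this $t$ we have $\omega_ta_t\ge D_\ell/(8n^6)$. The density of $\lambda^t$ is at most $a_t$, so it is at least $a_t/(8n)$ on a subset of $X\setminus F_\ell$ of $m$-measure at least $1/(8n)$. Almost everywhere on that subset, by (8),
$$\frac{d\xi^t_\ell}{dm}\ge\frac{D_\ell}{128\,n^7\omega_t}\ge2\Lambda_{t,\ell}.$$
The measure $\xi^t-\tilde\xi^t$ is nonnegative and has mass at most $\tau$. Hence $m(E_{t,\ell})\ge1/(8n)-2^n\tau\ge1/(10n)$. □

*Proof of Lemma 4.4.* We drop the index $t$, write $\Lambda=\Lambda_{t,\ell}$, and identify $E=E_{t,\ell}$ with $E\times\{\ell\}$. Thus $\xi\ge\Lambda m$ on $E$. Validity of the previous cells is used only in the statements about $w$.

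*Step 1: domination for one policy.* Let $\bar m$ be the product of $m$ and counting measure on $I$. By (3) and Assumption 2, we can write $P^k=P'+P''$, where the rows of $P'$ are at most $\bar m$ and $\|P''\|\le1-1/(2n)$. Put
$$J=2n^3k,\qquad K=P^J,\qquad m^*=\sum_{i<2n^3}\bar mP^{ik}.$$
The measure $m^*$ has mass at most $3n^4$.

Expand $K=(P'+P'')^{2n^3}$ according to the first factor $P'$. This shows that $K(\cdot|x)\le m^*+(P'')^{2n^3}(\cdot|x)$. Hence $K'(\cdot|x):=K(\cdot|x)\wedge m^*$ differs from $K(\cdot|x)$ by mass at most $\tau$. Its own mass is at least $\alpha^J-\tau\ge1/2$.

Let $\nu=\delta_{(x_0,0)}\sum_{i<J}P^i$, so that $\xi=\nu+\xi K$. By Lemma 3.3(b) and (7),
$$\nu(w)\le J\,w(x_0,0)\le2n^{13}\eta\theta_\ell\Lambda.\tag{10}$$

*Step 2: a variation bound.* Suppose $0\le\phi\le2H$ and $K\phi\le\phi$. Put $\sigma_\phi(x)=\int|\phi(y)-\phi(x)|\,K(dy|x)$. We claim that
$$\xi(\sigma_\phi)\le O(n^6)\,\nu(\phi)+4H\tau.\tag{11}$$

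For $z\ge0$, the function $\Delta_z=\phi\wedge z-K(\phi\wedge z)$ is nonnegative, and $\xi(\Delta_z)=\nu(\phi\wedge z)\le\nu(\phi)$. The identity $|a-b|=a+b-2(a\wedge b)$ gives
$$\sigma_\phi(x)\le2\Delta_z(x)+2(\phi(x)-z)\qquad\text{for }0\le z\le\phi(x).$$

Choose a set $Y\subset[0,2H]$ of $O(n^4)$ quantiles of $\phi$ under $m^*$, such that $m^*\{\phi\in U\}\le1/4$ for every open interval $U$ that misses $Y$. The rows of $K'$ have mass at least $1/2$, so
$$\operatorname{dist}(\phi(x),Y)\le4\sigma_\phi(x).$$

Let $Y'$ consist of $0$, the points $y\in Y$, and those points $y\pm\tau(17/16)^i$, $i\ge0$, that lie in $[0,2H]$. Then $|Y'|=O(n^6)$. For each $x$, some $z\in Y'$ satisfies
$$0\le\phi(x)-z\le\tfrac1{16}\operatorname{dist}(\phi(x),Y)+\tau .$$
The last three displays give $\sigma_\phi\le4\sum_{z\in Y'}\Delta_z+4\tau$. Since $\xi$ has mass $H$, this proves (11).

Put $\rho:=n^{20}\eta\theta_\ell$. From (10) and (11),
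$$\int_E\sigma_w\,dm\le\rho.\tag{12}$$

*Step 3: an estimate in the mean.* Let $\chi_y\in[0,1]$ be a jointly measurable density of $K'(\cdot|y)$ with respect to $m^*$. Draw $y_0$ from $m$ conditioned on $E$, and put
$$\chi=\chi_{y_0},\qquad a=K\chi,\qquad E'=\{y\in E:a(y)\ge n^{-5}\}.$$
Let $\bar\chi$ be the average of $\chi_y$ over $E$. If $y$ is an independent copy of $y_0$, the Cauchy–Schwarz inequality shows that the mean of $a(y)$ is at least $m^*(\bar\chi^2)\ge1/(12n^4)$. Since $a\le1$ and $m(E)\ge1/(10n)$, the event $m(E')\ge n^{-6}$ has probability at least $1/(12n^4)-11n^{-5}\ge n^{-5}$. Repeat the draw until this event occurs.

By (12), the accepted point has expected value of $\sigma_w(y_0)$ at most $10n^6\rho$. So $\sigma_w(y_0)\le10n^{14}\rho$ with probability at least $1-n^{-8}$. We assume this from now on.

Put $z=w(y_0)$. At every point of $\bar X$,
$$K(\chi|w-z|)\le m^*(\chi|w-z|)+2H\tau\le\sigma_w(y_0)+2H\tau\le n^{15}\rho.\tag{13}$$
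By the triangle inequality, $a|w-z|\le\sigma_w+n^{15}\rho$. Therefore
$$\int_{E'}|w-z|\,dm\le2n^{20}\rho.\tag{14}$$

*Step 4: a pointwise estimate.* Define the nonnegative kernel $K_0\phi=K\phi-1_{E'}K(\chi\phi)$, and put
$$h=\sum_{i\ge0}K_0^i(a1_{E'}).$$
Since $a1_{E'}+K_01\le1$, we have $0\le h\le1$. Let $z'=(z-n^{20}\rho)^+$. By (13), $K(\chi w)\ge z'a$ on $E'$. Hence $w\ge Kw\ge K_0w+z'a1_{E'}$, and iteration gives
$$w\ge z'h\quad\text{everywhere.}\tag{15}$$

Next we show that $h$ is close to one on much of $E'$. We have $h-Kh=1_{E'}K(\chi(1-h))\ge0$. So, on $E'$,
$$n^{-5}(1-h)\le a(1-h)\le(h-Kh)+\sigma_h .$$
Integrate against $\xi$, using $\xi(h-Kh)=\nu(h)$ and (11). Then multiply by $z'$, noting that $z'\nu(h)\le\nu(w)$ by (15). Together with (10), this yields
$$z'\int_{E'}(1-h)\,dm\le n^5\rho.\tag{16}$$

The function $h$ can be computed within $\tau$ using $n^{O(1)}$ sweeps. Indeed, run $P$ in blocks of $J$ steps. At the end of each block that began in $E'$, stop with probability $\chi$ evaluated at the current state. Then $h$ is the probability of stopping. Add to the state the position in the block and one bit recording whether the block began in $E'$. The jumps of this chain have rank at most $2Jp$, so the proof of Lemma 3.2(b) applies.

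Let $C$ be the part of $E'$ on which the computed $h$ is at least its $m$-median over $E'$. Then $m(C)\ge n^{-6}/2$. By (16), $z'(1-h)\le2n^{11}\rho+4H\tau$ on $C$. So (15) gives
$$w\ge z-2n^{20}\rho\quad\text{at every point of }C.\tag{17}$$

*Step 5: the cell.* Compute $\tilde v$ within $\tau$ of $v^t(\cdot,\ell)$. Put $s=\sup_C\tilde v$ and $g=\max\{\tilde v-s,-2\}$ on $C$. Then
$$V^*-g-s=\min\{V^*-\tilde v,\ V^*+2-s\}.$$
By (17), $V^*-\tilde v\ge z_0:=z-2n^{20}\rho-\tau$ on $C$. This implies $s\le1-z_0$, and so
$$z_0\le V^*-g-s\le w+\tau\quad\text{on }C.$$
By (14) and $\beta=n^{-14}$, we have $Z_C(V^*)-s\le z+2n^{34}\rho+\tau$. Therefore, on $C$,
$$g+Z_C(V^*)-V^*\le3n^{34}\rho=3\theta_\ell/n\le\theta_\ell .\qquad\square$$

*Proof of Theorem 4.1.* If $1-\alpha>\eta$, use value iteration. Otherwise, start a run with no cells and repeat the following steps.

1. Solve the sequence of perturbed models of Section 3. Compute $B$ and $v=\sum_t\omega_tv^t(\cdot,0)$ within $\tau$.
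2. If the computed $B$ is at most $H2^{-n}$ everywhere, test whether $2H\|Tv-v\|\le\varepsilon$. If so, return $v$ and a $v$-greedy policy. If not, begin a new run.
3. Otherwise, choose $x_0$ at which the computed $B$ exceeds $H2^{-n}$. Find a pair with $m(E_{t,\ell})\ge1/(10n)$ and add the cell of Lemma 4.4. If there is no such pair, begin a new run.

By (1), any output is correct.

A new cell of level $\ell$ is disjoint from $F_\ell$, so it raises $\sum_jm(F_j)$ by at least $n^{-6}/2$. This sum never exceeds $n$. Hence a run creates at most $2n^7$ cells and uses $n^{O(1)}$ sweeps in expectation.

By Lemma 4.4, all cells of a run are valid with probability at least $1-2/n$. In that case Lemma 4.3 shows that the run can end only in step 2. There Lemma 3.3 gives
$$\|V^*-v\|\le2H2^{-n}\le\varepsilon/(4H),$$
so the test succeeds. The expected number of runs is thus at most two. □

*Proof of Theorem 4.2.* The upper bound in (b) follows from Theorem 4.1 and Markov's inequality. For the upper bound in (a), let $f$ be greedy for $v=T^{q-1}0$. Then $T_fv=Tv\ge v$, so $V_f\ge T^q0\ge V^*-\alpha^q$.

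For the lower bounds, consider an algorithm with at most $s-1$ Bellman updates, where $s\ge1$. Fix $\kappa'>\kappa(\mathcal Q)$ and put $p=4s^2$ and $\gamma=p^2\kappa'$. In both applications below, $\gamma<1$.

*The models.* Choose $\mu_0,\dots,\mu_p\in\mathcal Q$ successively, each with overlap less than $\kappa'$ with the average of its predecessors. Any two of them have overlap at most $p\kappa'$. Partition $X$ into sets $X_0,\dots,X_p$ according to which $\mu_a$ has the largest density with respect to their sum. Then $\mu_a(X_a)\ge1-\gamma$.

Draw distinct *hidden* indices $i_0,\dots,i_s$ uniformly from $\{1,\dots,p\}$. The actions are $0,\dots,p$. The reward is $1-\alpha$ on $X_{i_0}$ and zero elsewhere. The transition laws are as follows.

- An action $a$ that is not hidden has law $\mu_a$ in every state.
- For $j<s$, the action $i_j$ has law $\mu_{i_j}$ on $X_{i_{j+1}}$. The action $i_0$ also has law $\mu_{i_0}$ on $X_{i_0}$.
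- In all other cases a hidden action has law $\mu_0$.

*The loss.* Let $\bar v$ be the maximum of $\mu_a(V^*)$ over the indices that are not hidden. The function $D=V^*-\alpha\bar v$ is nonnegative. It vanishes on $X_a$ when $a$ is not hidden, and it equals a constant $D_j$ on $X_{i_j}$. The Bellman equation reads
$$D_0=1-\alpha+\alpha\big(\mu_{i_0}(V^*)-\bar v\big)^+,\qquad D_{j+1}=\alpha\big(\mu_{i_j}(V^*)-\bar v\big)^+ .$$
Thus $D_{j+1}\le\alpha\|D\|$, so $\|D\|=D_0$. It follows that $\mu_{i_j}(V^*)-\bar v\ge D_j-2\gamma D_0$. Hence $D_0\ge1/(1+2\gamma H)$ and
$$D_s\ge\frac{\alpha^s-2\gamma s}{1+2\gamma H}.\tag{18}$$
A policy that does not choose $i_{s-1}$ at some state of $X_{i_s}$ loses at least $D_s$ there.

*The information.* Let $v$ be the argument of the $j$-th Bellman update. Let $a_j$ be the least maximizer of $\mu_a(v)$ over $a\notin\{i_0,\dots,i_{j-2}\}$, and suppose that $a_j$ is not hidden. Then the greedy action is $a_j$ outside $X_{i_0}\cup\dots\cup X_{i_{j-1}}$. On each of those sets it is either $a_j$ or the appropriate one of $i_0,\dots,i_{j-2}$. So $Tv$, the greedy policy, its reward and its kernel are all determined by $v$ and $i_0,\dots,i_{j-1}$.

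Fix the random seed and simulate the algorithm with these answers. In the simulation, $a_j$ depends only on $i_0,\dots,i_{j-2}$. It is therefore hidden with probability at most $(s+1)/(p-s)$. The simulated output depends only on $i_0,\dots,i_{s-2}$. Fix a point in each $X_a$ in advance. The output chooses $i_{s-1}$ at the point of $X_{i_s}$ with probability at most $1/(p-s)$.

The true and simulated runs agree unless some $a_j$ is hidden. Hence the true output loses less than $D_s$ with probability at most
$$\frac{(s-1)(s+1)+1}{p-s}\le\frac13 .$$
So $\mathcal N(\mathcal Q,\alpha,\varepsilon)\ge s$ whenever the right side of (18) exceeds ε.

In case (a), take $s=q_\varepsilon-1$. Then $\alpha^s>\varepsilon$, and it suffices to take $\kappa'$ small. In case (b), take $\kappa'=2\kappa$ and $s=\lfloor\frac14\min\{H,\kappa^{-1/5}\}\rfloor$. Then $\alpha^s\ge3/4$ and $2\gamma s=64s^5\kappa\le1/4$, so the right side of (18) is at least $1/(5H)$. In either case there is nothing to prove if $s=0$. □

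## 5. An inventory system and a sparse finite model

**An inventory system.** Consider the system of [18],
$$x_{i+1}=(x_i+a_i-w_i)^+,\qquad x_i+a_i\in[0,\theta],$$
with finitely many order sizes and any bounded measurable reward. Assumption 1 then holds.

Let the demand have an arbitrary distribution on $[0,\infty)$, and let $\varphi$ be the density of its absolutely continuous part. Let $m$ give mass $1/2$ to the point $0$ and spread the rest uniformly on $[0,\theta]$. For $y=x+a$, the overlap of $Q(\cdot|x,a)$ with $m$ is at least
$$\min\{\tfrac12,\ \Pr(w_0\ge y)\}+\int_0^y\min\{\varphi(u),\tfrac1{2\theta}\}\,du .$$
Hence Assumption 2 holds with $k=1$ and
$$\kappa=\min\Big\{\frac12,\ \Pr(w_0\ge\theta)+\int_0^\theta\min\{\varphi(u),\tfrac1{2\theta}\}\,du\Big\},$$
provided this number is positive.

The demand may have an atom at zero, in which case no σ-finite measure dominates the transition laws. If demands are small relative to θ, a policy may also keep the stock forever in any one of several ranges, so that there is no mixing. Theorem 4.1 covers both situations.

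Applying a Markov kernel to two measures cannot decrease their overlap. So, for any averager $L$, the perturbed law $QL$ of [18] satisfies Assumption 2 with $mL$ and the same κ. The bound on the number of sweeps is therefore the same on every interpolation grid.

**A sparse finite model.** Split $p\ge2$ states into $r$ equal groups. Let $U$ be a symmetric stochastic matrix that moves within groups, and whose nontrivial eigenvalues on each group have modulus at most λ. Let there be $b$ actions with transition matrices $S_aU$, where each $S_a$ is doubly stochastic. Suppose $b\lambda^2\le1/2$. Passage between groups may be arbitrarily rare.

For every probability vector μ and every $f$,
$$\|\mu Q_f\|_2^2\le r/p+b\lambda^2\|\mu\|_2^2 .$$
After $k=\lceil\log_2p\rceil$ steps, the law μ of the state thus has $\|\mu\|_2^2\le3r/p$. By Jensen's inequality, its overlap with the uniform law is at least
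$$\sum_x\frac{\mu(x)}{1+p\,\mu(x)}\ge\frac1{1+3r}.$$
If the model has $O(p)$ nonzero transition probabilities, Remark 2 gives an expected cost of $p\,(r+\log(pH/\varepsilon))^{O(1)}$ operations. For fixed $r$ and ε this is almost linear in $p$, even for horizons as long as $\exp(p^{o(1)})$.

## 6. Concluding remarks

The total variation error $\delta_Q$ of a finite-rank averager gives a useful bound for a single perturbed model only when it is very small. For the worst-case number of sweeps, what matters is whether it can be made smaller than two. For a fixed set of transition laws and a fixed accuracy, this number grows either at most polylogarithmically or linearly with the horizon.

The results have three limitations. The exponent in Theorem 4.1 is large, so the algorithm is not practical as it stands. The measure $m$ must be known. Finally, a sweep acts exactly on the whole state space, so the theorem reduces the cost of a long horizon but not that of a high dimension. We do not know whether, under Assumption 2, randomization or the products $\mu Q_f$ can be avoided.
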